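# Sharp uniform estimation for repulsive finite-range pairwise interaction point processes without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimation, in supremum norm, of the interaction function of a pairwise interaction point process in $\mathbb R^d$, observed once in a window of volume about $N$. The interaction is repulsive with known finite range. The activity is arbitrary, and no mixing, uniqueness or stationarity is assumed. On a compact set where the function is continuous and is positive at some interior point, the estimator built on isolated pairs, with bandwidth $b\to0$, is uniformly strongly consistent if and only if $Nb^d/\log N\to\infty$. For Hölder functions and undersmoothing polynomial bandwidths, we find the exact almost sure size of the maximal error of two local polynomial estimators. We also obtain simultaneous confidence bands away from the origin and from the zeros of the function. Finally, we compute the local minimax risk with its exact constant, at interior points of a Hölder ball, in the model allowing all boundary conditions, periodic ones included. If several phases coexist, the constant is that of the least informative phase.

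**Keywords:** kernel-type estimator, pairwise interaction point process, law of the logarithm, confidence band, exact minimax constant, phase coexistence.

## 1 Introduction

A pairwise interaction point process is specified by an activity $\beta$ and an interaction function $V$. Morsli [15] proposed to estimate $\beta V$ by smoothing the differences of pairs of points that have no other neighbour. The main theorem of [15] asserts uniform strong consistency when $Nb^d\to\infty$. Its proof uses mixing, obtained from Dobrushin's uniqueness condition. For smoothness $s$, the accompanying bounds give at best the rate $(\log N/N)^{s/(2s+2d)}$. The isotropic case is treated in [16], and product densities of absolutely regular processes in [10]. Ba, Coeurjolly and Cuevas-Pacheco [1] study a series estimator for isotropic models, which may include attraction outside a hard core. They bound its integrated and pointwise errors and obtain pointwise confidence intervals.

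For repulsive finite-range models at every activity, we determine the maximal error exactly.

- Theorem 1 gives the necessary and sufficient bandwidth condition for uniform strong consistency, assuming only continuity. The condition $Nb^d\to\infty$ turns out to be too weak.
- Theorems 2 and 3 give a law of the logarithm and simultaneous confidence bands, for Hölder functions and undersmoothing bandwidths.
- Theorem 4 shows that the local minimax risk over a Hölder ball, with all boundary conditions allowed, is equivalent to an explicit constant times $(\log N/N)^{s/(2s+d)}$. This covers interactions with several Gibbs measures.

We know of no earlier result of these kinds for interaction functions. Their prototypes for independent data are due to Stute [21] and Giné and Guillou [9] (law of the logarithm), Bickel and Rosenblatt [2, 19] (bands), and Korostelev [13], Donoho [6] and Korostelev and Nussbaum [14] (exact constants).

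Several ideas are borrowed. Conditional centring replaces mixing, as in Jensen and Künsch [12]. Our efficient estimator compares pair counts with test-particle insertions, as Henderson [11] and Stones, Dullens and Aarts [20] do in physics. The Gaussian approximation rests on [3, 4]. Selecting a phase by perturbing the potential is classical; see [8]. The main new device is in the lower bound, where phase transitions prevent the usual expansion of the likelihood. The derivative of the log partition function is a mean autocorrelation. Suitably oscillating perturbations of $V$ therefore leave the partition function asymptotically unchanged, in every phase.

Section 2 fixes notation and Section 3 defines the model and the estimators. The results are stated in Section 4 and proved in Section 5. The Appendix contains the Gaussian inequalities we quote and two analytic lemmas.

## 2 Generic notation and basic tools

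Let $d\ge1$. We write $o$ for the origin, $B(t,r)$ for a closed ball, $B_r=B(o,r)$, and $\|g\|_S=\sup_S|g|$. The number of points of the process $\mathbf X$ in $D$ is $\nu(D)$. Put
$$\Lambda_n=[-n/2,n/2)^d,\qquad N=n^d,\qquad W_n=\Lambda_{n+16}.$$
For a function $H$ and a bandwidth $b$, put $H_t=H((\cdot-t)/b)$ and $\varrho=(2\log b^{-d})^{1/2}$.

For $s>0$ let $m=\lceil s\rceil-1$, $s'=\min(s,1)$ and
$$[g]_s=\max_{|\alpha|=m}\sup_{u\ne v}\frac{|\partial^\alpha g(u)-\partial^\alpha g(v)|}{|u-v|^{s-m}}.$$
The optimal recovery constant and the bias constant of a kernel $K$ are
$$\mathsf A_s=\sup\{\psi(o):[\psi]_s\le1,\ \|\psi\|_2\le1\},\qquad \mathsf B(K)=\sup_{[g]_s\le1}\Big|\int Kg-g(o)\Big|.$$
For $s\le1$ the extremal function is $(\mathsf A_s-|z|^s)_+$, so that $\mathsf A_s=\{(s+d)(2s+d)/(2s^2|B_1|)\}^{s/(2s+d)}$.

The positive constants $c,C$ may change from line to line, and $n$ is always large. A bound holds *with overwhelming probability* (w.o.p.) if, for each $\theta>0$, it holds with probability at least $1-N^{-\theta}$, with constants allowed to depend on $\theta$. Such bounds can be intersected over polynomially many indices. Under a fixed law they hold almost surely for all large $n$.

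## 3 The model and its estimators

We take the known range as the unit of length. An *interaction function* is a measurable even function $V:\mathbb R^d\to[0,1]$ equal to $1$ outside $B_1$. Those with $[V]_s\le L$ form the class $\Sigma(s,L)$. Their derivatives up to order $m$ are uniformly bounded. For a fixed $\beta>0$, the Papangelou conditional intensity is
$$\lambda(\xi,\mathbf x)=\beta\prod_{\eta\in\mathbf x}V(\xi-\eta).$$
Let $\mathcal P_n(V)$ be the set of laws that satisfy the Georgii–Nguyen–Zessin formula
$$\mathbb E\sum_{\xi\in\mathbf X}F(\xi,\mathbf X\setminus\xi)=\mathbb E\int F(\xi,\mathbf X)\lambda(\xi,\mathbf X)\,d\xi\tag{3.1}$$
for all $F\ge0$ vanishing when $\xi\notin W_n$. We observe $\mathbf X\cap W_n$, and nothing is assumed outside $W_n$. A *Gibbs measure* is a law that belongs to every $\mathcal P_n(V)$. The stationary Gibbs measures form the set $\mathcal G(V)$.

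Formula (3.1) is equivalent to the following local description [17]. For $D\subset W_n$, given $\mathbf X\setminus D$, the process $\mathbf X\cap D$ has a density with respect to the Poisson process of intensity $\beta$. This density is proportional to $\prod V(\xi-\eta)$, taken over the pairs that meet $D$, with normalizing constant in $[e^{-\beta|D|},1]$. Hence, given $\mathbf X\setminus D$:

- **(P1)** The density is at most $e^{\beta|D|}$ times the product over the pairs inside $D$.
- **(P2)** Formula (3.1) holds in $D$, and the $k$-th product density in $D$ is at most $\beta^k$. In particular $\mathbb E2^{\nu(D)}\le e^{\beta|D|}$, so $\nu(D)\le C(|D|+\log N)$ w.o.p.
- **(P3)** If $D$ is a union of sets at mutual distance greater than $1$, the configurations in these sets are independent.

We use two weights for a pair of points:
$$w_0(\eta,\xi,\mathbf x)=\mathbb 1\{\mathbf x\cap(B(\eta,1)\cup B(\xi,1))=\emptyset\},\qquad w_1=1.$$
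For $i\in\{0,1\}$ and $A\subset\Lambda_n$, set
$$J_A^i(g)=\frac1N\sum_{\eta\in\mathbf X\cap A}\ \sum_{\xi\in\mathbf X\setminus\eta}g(\xi-\eta)\,w_i(\eta,\xi,\mathbf X\setminus\{\eta,\xi\}),$$
$$Y_A^i(u)=\frac1N\sum_{\eta\in\mathbf X\cap A}w_i(\eta,\eta+u,\mathbf X\setminus\eta)\,\lambda(\eta+u,\mathbf X\setminus\eta).$$
The subscript $n$ stands for $A=\Lambda_n$.

**The ratio estimator.** The function $\widehat C_n=Y_n^0/\beta$ involves neither $\beta$ nor $V$. With $\widehat J_n(t)=b^{-d}J_n^0(K_t)$, the ratio $\widehat J_n/\widehat C_n$ is the estimator of $\beta V$ from [15], with three small changes. We use minus sampling as the edge correction. We read $\xi+t$ for the argument printed as $t-\xi$ in formula (3.6) of [15]. We also omit the restriction of differences to $B_1$, which is eventually inactive on compact subsets of the open ball.

**Local polynomial estimators.** Let $K^{0}=K$ satisfy Condition $K(d,s)$ below. For $1\le|\alpha|\le m$, fix $K^\alpha\in C_c^\infty$ with $\int K^\alpha(z)z^{\alpha'}dz=\mathbb 1\{\alpha=\alpha'\}$ for $|\alpha'|\le m$. Given an estimator $\widehat Y_n^i$ of $Y^i_n$, put $\widehat V_n^i(t)=\widehat\pi(o)$, where the polynomial $\widehat\pi$ of degree at most $m$ solves
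$$\int K^\alpha(z)\,\widehat\pi(z)\,\widehat Y_n^i(t+bz)\,dz=b^{-d}J_n^i(K_t^\alpha),\qquad|\alpha|\le m.\tag{3.2}$$
For $i=0$ we take $\widehat Y_n^0=\widehat\beta\,\widehat C_n$, where, following [5],
$$\widehat\beta=\frac{\#\{\xi\in\mathbf X\cap\Lambda_n:\nu(B(\xi,1))=1\}}{|\{\xi\in\Lambda_n:\nu(B(\xi,1))=0\}|}.$$
For $i=1$ we need a pilot $\widetilde V$. On $B_1$ it is $\widehat V^0_n$ with bandwidth $a=N^{-1/(2s+d)}$, truncated to $[0,1]$. Outside $B_1$ it equals $1$. We then take
$$\widehat Y_n^1(u)=\frac{\widehat\beta}N\sum_{\eta\in\mathbf X\cap\Lambda_n}\ \prod_{\xi\in\mathbf X\setminus\eta}\widetilde V(\eta+u-\xi).$$
Thus $\widehat V_n^0$ uses isolated pairs only, whereas $\widehat V_n^1$ uses all pairs. A statistic is set to $0$ if it is undefined or requires data outside $W_n$.

## 4 Uniform strong consistency

**Condition $K(d,s)$.** The kernel $K$ is Lipschitz with compact support, $\int K=1$, and $\int K(z)z^\alpha dz=0$ for $1\le|\alpha|\le m$.

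**Condition $C(b_n)$.** The bandwidth $b=b_n$ is regularly varying in $n$ with index $-\gamma\in(-1,0)$, and $Nb^{2s+d}\to0$.

**Condition $(S)$.** The set $S\subset B_1$ is nonempty, compact, and equal to the closure of its interior.

**Theorem 1.** *Let $V$ be an interaction function that is continuous at each point of a compact set $S\subset B_1$. Let $\mathbf X$ follow any Gibbs measure of $V$. Assume Condition $K(d,1)$ and $b=b_n\to0$. If*
$$Nb^d/\log N\to\infty,\tag{4.1}$$
*then $\|\widehat J_n/\widehat C_n-\beta V\|_S\to0$ almost surely. Conversely, suppose that (4.1) fails and that $V>0$ at some interior point of $S$. Then, for some $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\|\widehat J_n/\widehat C_n-\beta V\|_S>\varepsilon\big)=1.$$

### 4.1 Exact rates of uniform strong consistency

For $P\in\mathcal G(V)$ put $y_P^i(t)=\mathbb E_P[w_i(o,t,\mathbf X)\lambda(o,\mathbf X)\lambda(t,\mathbf X)]$. On $B_1$ we have $y_P^1\ge y_P^0\ge\beta^2e^{-\beta|B_2|}$. The second product density of $P$ is $Vy_P^1$.

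**Theorem 2.** *Let $V\in\Sigma(s,L)$ and $i\in\{0,1\}$. Assume Conditions $K(d,s)$, $C(b_n)$ and $(S)$. Under any Gibbs measure $P$ of $V$,*
$$\sqrt{\frac{Nb^d}{2\log b^{-d}}}\ \|\widehat V_n^i-V\|_S-\|K\|_2\,\|V/Y_n^i\|_S^{1/2}\longrightarrow0\quad\text{almost surely.}$$
*If $P$ is stationary and ergodic, the first term converges almost surely to $\|K\|_2\|V/y_P^i\|_S^{1/2}$.*

The ratio $y_P^1/y_P^0$ measures the cost of keeping only isolated pairs. For a Poisson process it equals $\exp(\beta|B(o,1)\cup B(t,1)|)$.

Let $G$ be the centred stationary Gaussian field with covariance $x\mapsto\|K\|_2^{-2}\int K(z)K(z+x)dz$.

**Theorem 3.** *Let $S\subset B_1$ be a closed cube not containing $o$, let $c_0>0$ and $i\in\{0,1\}$. Assume Conditions $K(d,s)$ and $C(b_n)$, with $\gamma>d/(2s+d)$. Put*
$$\mathcal D_n=\frac{\sqrt{Nb^d}}{\|K\|_2}\,\Big\|(\widehat Y_n^i/\widehat V_n^i)^{1/2}(\widehat V_n^i-V)\Big\|_S.$$
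*There is $c>0$ such that, for large $n$,*
$$\sup_x\Big|P(\mathcal D_n\le x)-\mathbb P\Big(\sup_{t\in S}|G(t/b)|\le x\Big)\Big|\le N^{-c}$$
*for all $V\in\Sigma(s,L)$ with $V\ge c_0$ on $S$ and all $P\in\mathcal P_n(V)$.*

The law of $G$ is known. If $x_n$ is a quantile of $\sup_S|G(\cdot/b)|$, the band $\widehat V_n^i\pm x_n\|K\|_2\{\widehat V_n^i/(Nb^d\widehat Y_n^i)\}^{1/2}$ has the nominal simultaneous coverage, up to an error $N^{-c}$.

### 4.2 The exact minimax constant

Fix $V_*\in\Sigma(s,L)$ and put
$$\sigma_*^2=\sup_{P\in\mathcal G(V_*)}\ \sup_{t\in S}\frac{V_*(t)}{y_P^1(t)},\qquad b_n(\sigma)=\Big(\frac{2d}{2s+d}\,\frac{\sigma^2\log N}{L^2N}\Big)^{\frac1{2s+d}},\qquad r_n(\sigma)=Lb_n(\sigma)^s.$$
For an estimator $\check V$ based on $\mathbf X\cap W_n$, let
$$\mathcal R_n(\check V,\delta)=\sup\big\{\mathbb E_P\|\check V-V\|_S:\ V\in\Sigma(s,L),\ \|V-V_*\|_\infty\le\delta,\ P\in\mathcal P_n(V)\big\}.$$

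**Theorem 4.** *Let $\beta,s,L>0$ and assume Condition $(S)$. Suppose that $[V_*]_s<L$ and that $V_*$ does not vanish identically on $S$.*

1) *For every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check V}\ \mathcal R_n(\check V,\delta)/r_n(\sigma_*)\ge\mathsf A_s.$$

2) *For every $\varepsilon>0$ there are a kernel and a data-driven bandwidth rule, depending only on $d,s,L,S,\varepsilon$, such that $\widehat V_n^1$ truncated to $[0,1]$ satisfies*
$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \mathcal R_n(\widehat V_n^1,\delta)/r_n(\sigma_*)\le(1+\varepsilon)\mathsf A_s.$$

Part 2 covers all Gibbs measures. Part 1 is proved with periodic boundary conditions, which $\mathcal P_n(V)$ allows. We do not claim it for the smaller model made of infinite-volume measures alone.

## 5 Proofs

All estimates are uniform in $P\in\mathcal P_n(V)$. Where smoothness is assumed, they are also uniform in $V\in\Sigma(s,L)$. We drop the index $i$ when it plays no role. We call $b$ *polynomial* if $n^{-1+c}\le b\le n^{-c}$ for some fixed $c>0$.

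### 5.1 Preliminary estimates

A *cell* is a unit lattice cube $Q$, and $Q^+$ is the concentric cube of side $9$.

**Lemma 1.** *Let $\theta>0$. For each of $q\le CN$ cells with $Q^+\subset W_n$, let $U_Q$ be a function of $\mathbf X\cap Q^+$. Suppose that, given $\mathbf X\setminus Q^+$, it has mean $0$ and variance at most $v$, and that $|U_Q|>T$ has probability at most $N^{-\theta-2}$. Then $\mathbb E(\sum U_Q)^2\le Cqv$, and for $x\ge1$,*
$$\mathbb P\Big(\Big|\sum U_Q\Big|>C\sqrt{qvx}+CTx\Big)\le Ce^{-x}+N^{-\theta}.$$

*Proof.* Split the cells into a bounded number of classes in which the $Q^+$ are disjoint. Within a class the $U_Q$ are martingale differences, which gives the variance bound. The truncated variables $U_Q\mathbb 1\{|U_Q|\le T\}$ have conditional means bounded by $\sqrt v/N$, by Cauchy–Schwarz. Recentre them and apply Bernstein's inequality for martingales. ∎

Let $I(F)$ be the sum minus the integral in (3.1), without expectations. Suppose that $F(\xi,\mathbf x)$ depends on $\mathbf x$ only through $\mathbf x\cap B(\xi,4)$ and vanishes for $\xi\notin\Lambda_{n+6}$. By (P2), the variables $U_Q=I(F\mathbb 1\{\xi\in Q\})$ are conditionally centred. If $F$ is bounded, Lemma 1 with $T=C\|F\|_\infty\log N$ gives
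$$|I(F)|\le C\|F\|_\infty\sqrt{N\log N}\quad\text{w.o.p.}\tag{5.1}$$
For $g$ supported in $B_3$, put
$$M_A(g)=J_A(g)-\int gVY_A.$$
Then $NM_A(g)=I(F)$ with $F(\xi,\mathbf x)=\sum_{\eta\in\mathbf x\cap A}g(\xi-\eta)w(\eta,\xi,\mathbf x\setminus\eta)$.

**Lemma 2.** *Let $|g|\le1$ vanish outside a subset of $B_3$ of volume $O(\omega)$, and let $A$ meet $q$ cells. Put $T=1$ if $\omega\le N^{-1/2}$ and $T=\log^2N$ otherwise. Then $\mathbb EM_n(g)^2\le C\omega/N$. For each $\theta$ there is $C$ such that, for $x\ge1$,*
$$\mathbb P\Big(N|M_A(g)|>C\Big(qx\int g^2V\Big)^{1/2}+CTx\Big)\le Ce^{-x}+N^{-\theta}.$$

*Proof.* Only $O(q)$ cells contribute. Write $\nu=\nu(Q^+)$, and let $\sum^{\ne}$ run over pairs of distinct points of $\mathbf X\cap Q^+$. Then
$$|U_Q|\le\sum\nolimits^{\ne}|g(\xi-\eta)|+\beta\nu\int|g|V.$$
Hence $U_Q^2\le C\nu^2(\sum^{\ne}g^2+\int g^2V)$. By (P1) and Mecke's formula, we may take $v=C\int g^2V$. Also $|U_Q|\le C\nu^2\le C\log^2N$ w.o.p., conditionally on $\mathbf X\setminus Q^+$.

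Now let $\omega\le N^{-1/2}$. Join two points of $\mathbf X\cap Q^+$ when one of their two differences lies in $\{g\ne0\}$. A graph with more than $2j^2$ edges has more than $2j$ non-isolated vertices, so it contains a forest with $j$ edges. By (P2), the conditional mean number of such forests is at most $C_j\omega^j$. Taking $j$ large but fixed gives $|U_Q|\le C$ w.o.p. Lemma 1 applies in both cases. ∎

For a Lipschitz function $H$ with compact support, put $\zeta_A(t)=(N/b^d)^{1/2}M_A(H_t)$. Let $b\to0$, $Nb^d\ge\log N$ and $\epsilon_n\in[1/N,1]$. Apply Lemma 2 with $x=C\log N$ to multiples of $H_t$ and of $H_t-H_{t'}$. We obtain, w.o.p.,
$$|\zeta_n(t)|\le C\sqrt{\log N},\qquad|\zeta_n(t)-\zeta_n(t')|\le C\epsilon_n\sqrt{\log N}\quad\text{if }|t-t'|\le\epsilon_nb.\tag{5.2}$$
If $V\in\Sigma(s,L)$ and $b$ is polynomial, we also obtain
$$|\zeta_A(t)|\le C\{V(t)\,(q/N)\log N\}^{1/2}+N^{-c}.\tag{5.3}$$
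These bounds hold simultaneously for $t,t'\in B_1$. Indeed, w.o.p. $|M_A(g)|\le C\|g\|_\infty\log^2N$ for all $g$ at once, so it suffices to check them on a net of mesh $N^{-C}$.

**Lemma 3.** *Let $h_n=(\log N/N)^{1/d}$. The following hold w.o.p. for all $u,u'\in B_2$.*

(a) *$c\le Y_n^0(u)\le Y_n^1(u)\le C$, and $|\widehat\beta-\beta|\le C\sqrt{\log N/N}$.*

(b) *$J_n^1(\mathbb 1_{D\cap B_3})\le C|D|$ for every cube $D$ of side at least $h_n$.*

(c) *$|Y_n^0(u)-Y_n^0(u')|\le C(|u-u'|+h_n)$. If $V\in\Sigma(s,L)$, then $|Y_n^1(u)-Y_n^1(u')|\le C|u-u'|^{s'}$.*

*Proof.* (a) We have $Y_n^1\le\beta\nu(\Lambda_n)/N$. Pack $\Lambda_n$ with cubes of side $12$. Given everything outside it, each cube has probability at least $c$ of containing exactly one point, located within distance $1$ of its centre. By comparison with a binomial law, w.o.p. at least $cN$ cubes do so. Each contributes $\beta/N$ to $Y_n^0(u)$. Likewise at least $cN$ cubes are empty, so the denominator of $\widehat\beta$ is at least $cN$. Now apply (5.1) to $F=\mathbb 1\{\xi\in\Lambda_n,\ \mathbf x\cap B(\xi,1)=\emptyset\}$.

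(b) For the cubes of a grid of mesh $h_n$, use Lemma 2 and (a). Any other $D$ is covered by grid cubes of total volume at most $C|D|$.

(c) Put $V^{(0)}=1-\mathbb 1_{B_1}$ and $V^{(1)}=V$. Since $|\prod x_k-\prod x'_k|\le\sum|x_k-x'_k|$ for factors in $[0,1]$,
$$|Y_A^i(u)-Y_A^i(u')|\le\beta J_A^1\big(|V^{(i)}(u-\cdot)-V^{(i)}(u'-\cdot)|\big).\tag{5.4}$$
Apply (b). For $i=0$, note that $B(u,1)\triangle B(u',1)$ is covered by grid cubes of total volume at most $C(|u-u'|+h_n)$. ∎

**Lemma 4.** *Let $V\in\Sigma(s,L)$, let $b$ be polynomial, assume Condition $K(d,s)$, and take $H=K$. W.o.p., for all $t\in B_1$,*
$$\Big|\widehat V_n^i(t)-V(t)-\frac{\zeta_n^i(t)}{\sqrt{Nb^d}\,Y_n^i(t)}\Big|\le\mathsf B(K)Lb^s+Cb^{s'}\Big(b^s+\sqrt{\frac{\log N}{Nb^d}}\Big)+Ce_n.$$
*Here $e_n\ge0$ does not depend on $b$, $\mathbb Ee_n\le Ca^s$, and $e_n\le Ca^s\sqrt{\log N}$ w.o.p.*

*Proof.* Write $V(t+bz)=\pi(z)+\rho(z)$, where $\pi$ is the Taylor polynomial of degree $m$. Then $|\rho(z)|\le Cb^s|z|^s$ and $|\int K\rho|\le\mathsf B(K)Lb^s$. With $Y_n$ and $\widehat Y_n$ evaluated at $t+bz$, equation (3.2) reads
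$$\int K^\alpha(\widehat\pi-\pi)\widehat Y_n=b^{-d}M_n(K_t^\alpha)+\int K^\alpha\rho\,Y_n+\int K^\alpha\pi\,(Y_n-\widehat Y_n).$$
Put $e^i=\|\widehat Y_n^i-Y_n^i\|_{B_2}$. By Lemma 3, the matrix of this system is $Y_n(t)\{\mathrm{Id}+O(b^{s'}+e^i)\}$. If $e^i=o(1)$, inversion and (5.2) give the stated inequality with $e^i$ in place of $e_n$.

By Lemma 3(a), $e^0\le C\sqrt{\log N/N}\le a^s$. Since $(Na^d)^{-1/2}=a^s$, it follows that $|\widetilde V-V|\le Ca^s(1+|\widetilde\zeta|)$ on $B_1$, where $\widetilde\zeta$ is $\zeta_n^0$ with bandwidth $a$. Cover $B_1$ by grid cubes $D_l$ of side $a/\log N$, and choose $t_l\in D_l\cap B_1$. By (5.2), $\widetilde\zeta$ varies by $o(1)$ on each $D_l\cap B_1$. The product inequality and Lemma 3(b) now give
$$e^1\le C|\widehat\beta-\beta|+\beta\sup_{u\in B_2}J_n^1\big(|\widetilde V-V|(u-\cdot)\big)\le Ce_n,$$
where $e_n=a^s\sum_l|D_l|(1+|\widetilde\zeta(t_l)|)$. Lemma 2 gives $\mathbb E\widetilde\zeta(t_l)^2\le C$, and (5.2) gives the last assertion. ∎

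### 5.2 Gaussian approximation

In this subsection $V\in\Sigma(s,L)$ and $b$ is polynomial. Put
$$Z(t)=\frac{\zeta_n(t)}{\|H\|_2\sqrt{V(t)Y_n(t)}},$$
and define $G$ as before, with $H$ in place of $K$. Fix $c_0>0$. Points $t_1,\dots,t_p\in B_1$ are *admissible* if $V(t_j)\ge c_0$ and $H_{t_j}(u)H_{t_l}(-u)=0$ for all $j,l,u$. Repetitions are allowed.

**Proposition 1.** *For $p\le N^C$ admissible points and any signs $\varsigma_j$, the Kolmogorov distance between $\max_j\varsigma_jZ(t_j)$ and $\max_j\varsigma_jG(t_j/b)$ is at most $N^{-c}$.*

*Proof.* We may assume $\|H\|_2=1$. Tile $\Lambda_n$ by $k=N/\ell^d$ cubes of side $\ell\asymp N^{\epsilon}$, where $\epsilon>0$ is small. Removing a boundary layer of width $1$ from the $l$-th cube gives $D_l$. Removing a layer of width $5$ gives $A_l$. Put $A=\bigcup A_l$ and $\mathcal F=\sigma(\mathbf X\setminus\bigcup D_l)$.

The set $\Lambda_n\setminus A$ meets $O(N/\ell)$ cells. By (5.3) and (P2), it contributes at most $N^{-c}$ to $\zeta_n$ and to $Y_n$, w.o.p. The variables $\Xi_l(t)=NM_{A_l}(H_t)$ and $Y_{A_l}(u)$, for $u\in B_2$, depend only on $\mathbf X\cap D_l$. Given $\mathcal F$, they are independent for different $l$, and $\Xi_l(t)$ is centred.

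Put $\bar Y(u)=\mathbb E[Y_A(u)\mid\mathcal F]$. By (5.4) and (P2), $|\bar Y(u)-\bar Y(u')|\le C|u-u'|^{s'}$. Since $Y_{A_l}\le\beta\nu(D_l)/N$, the Marcinkiewicz–Zygmund inequality bounds the $L^r$ norm of $Y_A(u)-\bar Y(u)$ by $C_rk^{-1/2}$ for every $r$. Therefore
$$\max_j|\bar Y(t_j)-Y_n(t_j)|\le N^{-c}\quad\text{w.o.p.}\tag{5.5}$$
In particular, we may work on the $\mathcal F$-measurable event $\min_j\bar Y(t_j)\ge c$.

Expand $\Xi_l(t)\Xi_l(t')$ for two of the admissible points, and take conditional means.

- The terms that repeat the same ordered pair sum to $NJ_{A_l}(H_tH_{t'})$.
- The terms made of a pair and its reversal vanish, by admissibility.
- The terms with three or four distinct points have mean $O(\ell^{2d}b^{2d})$, by (P2).
- The integral part of $\Xi_l$ is bounded by $Cb^d\nu(D_l)$, so the terms involving it also have mean $O(\ell^{2d}b^{2d})$.

Summing over $l$ and using (3.1), we get
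$$\frac1{Nb^d}\sum_l\mathbb E[\Xi_l(t)\Xi_l(t')\mid\mathcal F]=b^{-d}\int H_tH_{t'}V\bar Y+O(\ell^db^d).$$
Set $X_{lj}=\varsigma_j\Xi_l(t_j)\{\ell^db^dV(t_j)\bar Y(t_j)\}^{-1/2}$. The conditional covariances of $k^{-1/2}\sum_lX_{lj}$ then differ from those of $\varsigma_jG(t_j/b)$ by $O(b^{s'}+\ell^db^d)$. This is at most $N^{-c}$ for small $\epsilon$.

Next, $|\Xi_l(t)|\le C\nu(D_l)^2$ for all $t$. Hence, for an integer $r\ge1$,
$$|\Xi_l(t)|^r\le C\nu(D_l)^{2r-2}\Big(\sum\nolimits^{\ne}_{\xi,\eta\in\mathbf X\cap D_l}|H_t(\xi-\eta)|+b^d\nu(D_l)\Big).$$
By (P2), the right side has conditional mean at most $C\ell^{2rd}b^d$. So Proposition 2(a) of the Appendix applies conditionally, for any fixed $r$, with $B=C_r\ell^{6d}b^{-d/2}$. Moreover,
$$B^2/k^{1-2/r}\le C\ell^{13d}N^{2/r}/(Nb^d)\le N^{-c}$$
for small $\epsilon$ and large $r$. Parts (a) and (b) of Proposition 2 give the claim for $\max_jk^{-1/2}\sum_lX_{lj}$. By (5.2) and (5.5), this maximum is w.o.p. within $N^{-c}$ of $\max_j\varsigma_jZ(t_j)$. Part (c) completes the proof. ∎

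**Corollary 1.** *For each $\varepsilon>0$ there is $c>0$ such that each of the following holds with probability at least $1-N^{-c}$.*

(a) *$|\zeta_n(t)|\le\{\|H\|_2\sqrt{V(t)Y_n(t)}+\varepsilon\}\varrho$ for all $t\in B_1$.*

(b) *$\max_j\varsigma_jZ(t_j)\ge(1-\varepsilon)\varrho$, for given signs and $p\asymp b^{-d}$ given admissible points such that the $H_{t_j}$ have disjoint supports.*

*Proof.* In (b), the $G(t_j/b)$ are independent standard normal variables, and Proposition 1 applies.

For (a), by (5.2) it suffices to consider a net of mesh $b/\log N$. Let $\varepsilon'$ be small. At the net points where $V\le\varepsilon'$, use (5.3). At the $O(\log^dN)$ net points with $|t|\le Cb$, use Lemma 2 with $x=\varepsilon'\log N$. The remaining $O(b^{-d}\log^dN)$ points split into $2d$ admissible families, according to the index and sign of their largest coordinate in absolute value. For each family, Proposition 1 and a Gaussian union bound give $\max|Z|\le(1+\varepsilon')\varrho$ with probability at least $1-N^{-c}$. ∎

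### 5.3 Proof of Theorem 2

*Proof.* Condition $C(b_n)$ gives $b/a\to0$. Hence the right side in Lemma 4 is almost surely $o(\varrho/\sqrt{Nb^d})$. It remains to prove that
$$\Delta_n:=\varrho^{-1}\|\zeta_n/Y_n\|_S-\|K\|_2\|V/Y_n\|_S^{1/2}\to0\quad\text{almost surely.}$$

Fix $\varepsilon>0$. Corollary 1(a) gives $\Delta_n\le C\varepsilon$ with probability at least $1-N^{-c}$. For the other direction, use Condition $(S)$ to choose finitely many small closed balls in $S\cap\{V>0\}\setminus\{o\}$, so that every point of $S\cap\{V\ge\varepsilon^2\}$ is as close as we wish to one of them. Apply Corollary 1(b) in each ball, and use Lemma 3(c) and the continuity of $V$. Altogether, $\mathbb P(|\Delta_n|>C\varepsilon)\le N^{-c}$. By the Borel–Cantelli lemma, $\Delta_n\to0$ almost surely along $n_k=\lfloor e^{\sqrt k}\rfloor$.

Now let $n'=n_k\le n<n_{k+1}$, and mark with a prime the quantities attached to $n'$. Then $n/n'\to1$, and $b/b'\to1$ by regular variation. We have
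$$NM_n(K_t)-N'M_{n'}(K'_t)=NM_{\Lambda_n\setminus\Lambda_{n'}}(K_t)+N'M_{n'}(K_t-K'_t).$$
The set $\Lambda_n\setminus\Lambda_{n'}$ meets $o(N)$ cells, and $\|K_t-K'_t\|_\infty=o(1)$. By Lemma 2, applied as in (5.2) and (5.3), both terms are $o(\sqrt{Nb^d\log N})$ uniformly in $t$, w.o.p. By (P2), also $\|Y_n-Y_{n'}\|_{B_1}=o(1)$ w.o.p. Thus $\Delta_n-\Delta_{n'}\to0$ almost surely.

If $P$ is stationary and ergodic, the ergodic theorem [18] and (3.1) give $Y_n^i(t)\to y_P^i(t)$ almost surely for each $t$. By Lemma 3(c), the convergence is uniform. ∎

### 5.4 Proof of Theorem 3

*Proof.* Now $b/a\le N^{-c}$. By Lemma 4 and its proof, w.o.p. $\widehat V_n$ and $\widehat Y_n$ are uniformly within $N^{-c}$ of $V$ and $Y_n$, and $|\mathcal D_n-\|Z\|_S|\le N^{-c}$.

Replace $S$ by a net of mesh $b/N$. By (5.2) and Lemma 3, this changes $\|Z\|_S$ by at most $N^{-c}$, w.o.p. The same holds for $\sup_S|G(\cdot/b)|$, by Dudley's bound and Gaussian concentration, because $\mathbb E(G(x)-G(x'))^2\le C|x-x'|^2$. The net is admissible, since the compact sets $S$ and $-S$ are disjoint. Apply Proposition 1, listing each point with both signs, and then Proposition 2(c). ∎

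### 5.5 Proof of Theorem 4

Throughout this subsection $i=1$. Put $\underline y=\inf_{P\in\mathcal G(V_*)}y_P$, so that $\sigma_*^2=\|V_*/\underline y\|_S$. By (5.4) and (P2), the functions $y_P$ are uniformly Hölder, and so is $\underline y$.

**Lemma 5.** *For each $\varepsilon>0$ there is $\delta>0$ such that $P(Y_n\ge\underline y-\varepsilon\text{ on }S)\to1$, uniformly over $V\in\Sigma(s,L)$ with $\|V-V_*\|_\infty\le\delta$ and over $P\in\mathcal P_n(V)$.*

*Proof.* By Lemma 3(c), it suffices to treat one point $t$. We first show that if $\ell_k\to\infty$, $V_k\to V_*$ uniformly and $P_k\in\mathcal P_{\ell_k}(V_k)$, then
$$\liminf_k\mathbb E_{P_k}Y_{\ell_k}(t)\ge\underline y(t).\tag{5.6}$$

Let $\bar P_k$ be the average of the translates of $P_k$ by the vectors of $\Lambda_{\ell_k-\sqrt{\ell_k}}$. It satisfies (3.1) in $\Lambda_{\sqrt{\ell_k}}$. By (P1), its density on a fixed bounded set $D$ is eventually at most $e^{\beta|D|}$. By weak-* compactness and a diagonal argument, every subsequence has a further subsequence converging to some law $P$ on all local Poisson-integrable functions. The averaging makes $P$ stationary. Since
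$$|\lambda_{V_k}(\xi,\mathbf X)-\lambda_{V_*}(\xi,\mathbf X)|\le\beta\|V_k-V_*\|_\infty\,\nu(B(\xi,1)),$$
formula (3.1) passes to the limit for bounded local $F$. So $P\in\mathcal G(V_*)$. Along the same subsequence,
$$\mathbb E_{P_k}Y_{\ell_k}(t)=\mathbb E_{\bar P_k}[\lambda_{V_k}(o,\mathbf X)\lambda_{V_k}(t,\mathbf X)]+o(1)\to y_P(t).$$
This proves (5.6).

Consequently there are $\delta>0$ and an arbitrarily large $\ell$ such that $\mathbb E_PY_\ell(t)\ge\underline y(t)-\varepsilon/2$ whenever $\|V-V_*\|_\infty\le\delta$ and $P\in\mathcal P_\ell(V)$. Pack $\Lambda_n$ with $(1-o(1))N/(\ell+18)^d$ translates of $W_\ell$ at mutual distance at least $2$. Given the configuration outside them, they are independent and each satisfies (3.1). Keep in $Y_n(t)$ only the points $\eta$ of the corresponding translates of $\Lambda_\ell$, and apply Chebyshev's inequality. ∎

*Proof of part 2.* By Lemma 6 of the Appendix, choose $K$ with $\mathsf B(K)+\|K\|_2\le(1+\varepsilon)\mathsf A_s$. Let $\widehat\sigma$ be the smallest integer power of $1+\varepsilon$ that is at least $(1+\varepsilon)\|\widetilde V/\widehat Y_n\|_S^{1/2}$. Take $b=b_n(\widehat\sigma)$.

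Let $\delta$ be small and put $\sigma_n=\|V/Y_n\|_S^{1/2}$. Outside an event of probability $O(1/N)$, we have $c\le\sigma_n\le C$ and
$$(1+\varepsilon/2)\sigma_n\le\widehat\sigma\le(1+\varepsilon)^3\sigma_n.$$
So $\widehat\sigma$ lies in a fixed finite set, and the earlier estimates apply to all its values at once. For $b=b_n(\sigma)$ we have $\varrho/\sqrt{Nb^d}\sim r_n(\sigma)/\sigma$.

Lemma 4 and (5.2) bound the error by $Cr_n(\sigma_*)+Ce_n$, outside an event of probability $O(1/N)$. On that event the error is at most $1$. With probability tending to one, Corollary 1(a) and Lemma 5 give the sharper bounds
$$\|\widehat V_n-V\|_S\le\{\mathsf B(K)+\|K\|_2+o(1)\}\,r_n(\widehat\sigma)+Ce_n,\qquad\widehat\sigma\le(1+\varepsilon)^4\sigma_*.$$
Finally, $\mathbb Ee_n\le Ca^s=o(r_n(\sigma_*))$. Take expectations and rename $\varepsilon$. ∎

*Proof of part 1.* Let $\mathbb T$ be the torus of side $n+20$. Let $P_V$ have density $\mathcal Z(V)^{-1}\prod_{\{\xi,\eta\}}V(\xi-\eta)$ with respect to the Poisson process of intensity $\beta$ on $\mathbb T$. Viewed as a law on $\Lambda_{n+20}$, it belongs to $\mathcal P_n(V)$. We let the estimator use the whole configuration, and we rename $n+20$ as $n$. This does not affect the asymptotics of $r_n$.

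From now on $\eta$ ranges over $\mathbb T$ in $J_n,Y_n,M_n$, and differences are taken on $\mathbb T$. Lemmas 1–3, (5.1)–(5.3) and Section 5.2 use only the local description of the process, so they hold with the same proofs.

Put
$$\Gamma(u)=\int_{\mathbb T}\lambda(\eta,\mathbf X)\lambda(\eta+u,\mathbf X)\,d\eta.$$
Along a segment $V+xf$ of interaction functions, differentiating the product and applying Mecke's formula gives
$$\frac d{dx}\log\mathcal Z(V+xf)=\frac12\,\mathbb E_{P_{V+xf}}\int f\,\Gamma,\tag{5.7}$$
where $\Gamma$ is computed with $V+xf$. In particular,
$$|\log\mathcal Z(V)-\log\mathcal Z(V')|\le CN\|V-V'\|_\infty.\tag{5.8}$$

**Step 1: selecting a nearly least informative phase.** Fix $\varepsilon\in(0,1/2)$. Choose $P_*\in\mathcal G(V_*)$ and an interior point $t_0\ne o$ of $S$ with $V_*(t_0)/y_{P_*}(t_0)>(1-\varepsilon/2)\sigma_*^2$. Let $D_0\subset S\setminus\{o\}$ be a small closed ball centred at $t_0$ on which $V_*>0$. Let $\phi\ge0$ be smooth and supported in $D_0$, with $\int\phi=1$ and $\phi(t_0)>0$. Put
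$$\bar\phi(u)=\phi(u)+\phi(-u),\qquad V_\kappa=V_*e^{-\kappa\bar\phi},\qquad\Theta=\int\phi V_*y_{P_*}.$$
For small $\kappa>0$ we have $[V_\kappa]_s<L$ and $0<V_\kappa(t_0)<1$. We claim that
$$\log\mathcal Z(V_*)-\log\mathcal Z(V_\kappa)\le\kappa N\Theta+O(n^{d-1}).\tag{5.9}$$

Let $\mathcal Z(V\mid\mathbf x)$ be the normalizing constant in $\Lambda_n\subset\mathbb R^d$ with outside configuration $\mathbf x$. Let $\mathcal Z^-(V)$ be the one in $\Lambda_{n-4}$ with empty outside configuration. Both $\mathcal Z(V\mid\mathbf x)$ and $\mathcal Z(V)$ lie between $e^{-Cn^{d-1}}\mathcal Z^-(V)$ and $\mathcal Z^-(V)$. To see this, empty the boundary layer for the lower bound, and drop its factors for the upper bound.

Under $P_*$, the ratio $\mathcal Z(V_\kappa\mid\mathbf X)/\mathcal Z(V_*\mid\mathbf X)$ is the conditional mean of $\exp(-\kappa\sum\bar\phi(\xi-\eta))$ given $\mathbf X\setminus\Lambda_n$. The sum runs over the unordered pairs that meet $\Lambda_n$, and its mean is $N\Theta+O(n^{d-1})$. Jensen's inequality gives (5.9).

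Now let $V\in\Sigma(s,L)$ with $\|V-V_\kappa\|_\infty\le2\delta'$, where $\delta'$ is small. Put $V'=\min(1,Ve^{\kappa\bar\phi})$ and $g=\mathbb 1_{D_0}\log(V'/V)$. Then $\|V'-V_*\|_\infty$ and $\|g-\kappa\phi\|_\infty$ are $O(\delta')$. By (5.8) and (5.9),
$$\mathbb E_{P_V}e^{NJ_n(g)}=\mathcal Z(V')/\mathcal Z(V)\le\exp\{N(\kappa\Theta+C\delta')\}.$$
Markov's inequality and Lemma 2 show that, with probability tending to one,
$$\int\phi V_\kappa Y_n\le\Theta+C\delta'/\kappa.$$
The functions $V_*$, $y_{P_*}$ and, w.o.p., $Y_n$ are uniformly Hölder. Choose first $D_0$, then $\kappa$, then $\delta'$ small enough. We obtain $\|V-V_*\|_\infty\le\delta$ and, uniformly over these $V$,
$$P_V\big(V/Y_n\ge(1-\varepsilon)\sigma_*^2\text{ on }D_0\big)\to1.\tag{5.10}$$

Apply Lemma 7 of the Appendix to $V_\kappa$, symmetrically at $t_0$ and $-t_0$. This gives an interaction function $V_\circ$ with $[V_\circ]_s<L$ and $\|V_\circ-V_\kappa\|_\infty\le\delta'$. On a neighbourhood of some closed ball $D\subset D_0$, it is a polynomial of degree at most $m$ with values in $(0,1)$.

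**Step 2: the alternatives.** Let $K$ be a smooth even kernel satisfying Condition $K(d,s)$. Let $\mu$ be the unit mass at $o$ minus the measure $r^{-d}K(z/r)dz$. It is even and annihilates polynomials of degree at most $m$. For $\psi_0\in C_c^\infty$, Young's inequality shows that $\psi_0*\mu*\mu\to\psi_0$ as $r\to\infty$, in $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $[\cdot]_s$. By Lemma 6, we can therefore fix
$$\psi=\psi_0*\mu*\mu,\qquad[\psi]_s\le1,\qquad\|\psi\|_2\le1-\varepsilon,\qquad\psi(o)\ge(1-2\varepsilon)\mathsf A_s.$$

Let $b=b_n(\sigma_*)$, so that $NL^2b^{2s+d}\sim\sigma_*^2\varrho^2$. Choose $p\asymp b^{-d}$ points $t_j$ such that the functions $f_j=Lb^s\psi_{t_j}$ have supports in $D$ at mutual distance at least $C_1b$. For $\vartheta\in\{-1,1\}^p$, put
$$V_\vartheta(u)=V_\circ(u)+\sum_j\vartheta_j\{f_j(u)+f_j(-u)\}.$$
For large $C_1$, the sum has seminorm at most $L$. Its derivatives of order $m$ are $O(b^{s-m})$, and those of $V_\circ$ are constant near $D$ and near $-D$.

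It follows that $[V_\vartheta]_s\le L$ for large $n$. Indeed, for two nearby points only one of the two terms contributes to the Hölder quotient. For points further apart than a fixed distance, the quotient is at most $[V_\circ]_s+o(1)$. So $V_\vartheta\in\Sigma(s,L)$, and (5.10) applies to it.

**Step 3: the partition function does not move.** Let $V\in\Sigma(s,L)$, and put $\lambda^\mu(\eta)=\int\lambda(\eta+bv,\mathbf X)\mu(dv)$. On $B(\eta,1)$, the function $\lambda(\cdot,\mathbf X)$ is $\beta$ times a product of $\nu(B(\eta,2))$ translates of $V$, each bounded by $1$. Leibniz's rule and Taylor's formula give
$$|\lambda^\mu(\eta)|\le Cb^s\{1+\nu(B(\eta,2))\}^{m+1}.$$
Since $\mu$ is even, one factor $\mu$ of $\psi$ can be placed on each factor $\lambda$ of $\Gamma$:
$$\int f_j\Gamma=Lb^{s+d}\int\psi_0(z)\int_{\mathbb T}\lambda^\mu(\eta)\lambda^\mu(\eta+t_j+bz)\,d\eta\,dz.$$
By Cauchy–Schwarz and (P2),
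$$\mathbb E_{P_V}\max_j\Big|\int f_j\Gamma\Big|\le CNb^{3s+d}=O(b^s\log N)\to0.\tag{5.11}$$

Let $\vartheta^j$ be $\vartheta$ with its $j$-th sign reversed. The class $\Sigma(s,L)$ is convex and $\Gamma$ is even. So (5.7) and (5.11) give
$$\mathcal Z(V_{\vartheta^j})/\mathcal Z(V_\vartheta)\to1\quad\text{uniformly in }\vartheta\text{ and }j.\tag{5.12}$$
Moreover, $N\int f_jY_n-\int f_j\Gamma=I(F_j)$, where $F_j(\eta,\mathbf x)=\int f_j(u)\lambda(\eta+u,\mathbf x)du$ is $O(b^{s+d})$. By (5.1), $I(F_j)=O(b^{d/2}\log N)$ w.o.p. Hence
$$\max_jN\Big|\int f_jY_n\Big|\to0\quad\text{in probability.}\tag{5.13}$$

**Step 4: the signs cannot all be recovered.** We work under $P_{V_\vartheta}$, and all estimates are uniform in $\vartheta$ and $j$. Let
$$g_j=\log\frac{V_\circ-\vartheta_jf_j}{V_\circ+\vartheta_jf_j}$$
on $D$, and $g_j=0$ elsewhere. By (5.12), the log likelihood ratio of $\vartheta^j$ against $\vartheta$ is
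$$\mathcal L_j=NJ_n(g_j)+o(1)=NM_n(g_j)+N\int g_jV_\vartheta Y_n+o(1).$$
On the support of $f_j$,
$$g_j=-\frac{2\vartheta_jf_j}{V_\circ(t_j)}+o(b^s),\qquad g_jV_\vartheta=-2\vartheta_jf_j-\frac{2f_j^2}{V_\circ}+O(b^{3s}).$$
Put $\tau_j=\sigma_*\|\psi\|_2\{Y_n(t_j)/V_\vartheta(t_j)\}^{1/2}$, and define $Z$ with $H=\psi$. Lemmas 2 and 3 and (5.13) give, in probability,
$$\mathcal L_j=2\tau_j\varrho\,\{-\vartheta_jZ(t_j)-\tau_j\varrho\}+o(\varrho^2).$$

With probability tending to one, Lemma 3 and (5.10) give $c\le\tau_j\le\sqrt{1-\varepsilon}\le1-\varepsilon/2$ for all $j$. With probability tending to one, Corollary 1(b) gives $\max_j\{-\vartheta_jZ(t_j)\}\ge(1-\varepsilon/4)\varrho$. Then some $\mathcal L_j$ is positive, so the maximum likelihood estimator of $\vartheta$ is wrong.

Under the uniform prior on $\vartheta$, maximum likelihood maximizes the probability of exact recovery. So every rule fails with average probability tending to one. Apply this to the rule $\check\vartheta_j=\operatorname{sign}\{\check V(t_j)-V_\circ(t_j)\}$. When it fails,
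$$\|\check V-V_\vartheta\|_S\ge Lb^s\psi(o)\ge(1-2\varepsilon)\mathsf A_s\,r_n(\sigma_*).$$
Since $\varepsilon$ is arbitrary, part 1 follows. ∎

### 5.6 Proof of Theorem 1

*Proof.* Assume (4.1). By (5.2), w.o.p. and uniformly on $S$,
$$\widehat J_n(t)=\int K(z)(VY_n^0)(t+bz)\,dz+O\Big(\sqrt{\log N/(Nb^d)}\Big).$$
By Lemma 3 and the continuity of $V$, this equals $V(t)Y_n^0(t)+o(1)$. Dividing by $\widehat C_n=Y_n^0/\beta\ge c$ proves the first assertion.

Conversely, suppose that $Nb^d\le C_0\log N$ along a subsequence. Choose a closed ball $D\subset S\setminus\{o\}$ on which $V\ge c$. Choose $p\asymp b^{-d}$ points $t_j\in D$ such that the $K_{t_j}$ have disjoint supports in $D$.

Pack $\Lambda_n$ with cubes of side $12$. Call a cube *good* if its configuration is $\{\eta,\eta+u\}$, with $\eta$ within distance $1$ of the centre and $u\in D$. This representation is unique, because $D\cap(-D)=\emptyset$. As in Lemma 3(a), w.o.p. the number $k$ of good cubes lies in $[cN,N]$ and $c\le\widehat C_n\le C$.

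Condition on the set of good cubes, on their points $\eta$, and on the configuration outside them. The differences $u_1,\dots,u_k$ are then independent, with density proportional to $V\mathbb 1_D$. The points of the good cubes are not isolated, and they lie at distance at least $4$ from the points outside their cube. Hence the conditioning fixes both $\widehat C_n(t_j)$ and $Nb^d\widehat J_n(t_j)-\sum_lK_{t_j}(u_l)$. An error of at most $\varepsilon$ thus forces every sum $\sum_lK_{t_j}(u_l)$ into a prescribed interval of length $C\varepsilon Nb^d$.

Replace $k$ by a Poisson variable of mean $k$. This variable equals $k$ with probability at least $1/(3\sqrt k)$, so the replacement costs a factor of at most $3\sqrt N$. The $p$ sums become independent.

Choose a ball $E$ on which $K\ge c$. Take it so small that the number $\nu_j$ of differences in $t_j+bE$ has mean $m_j\in[cNb^d,\frac12\log N]$. Then
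$$\mathbb P(\nu_j=0)\ge N^{-1/2},\qquad\mathbb P(\nu_j>m_j/2)\ge c\min(1,Nb^d),$$
the latter by the Paley–Zygmund inequality. Given the differences outside $t_j+bE$, these two events produce values of the $j$-th sum at least $cNb^d$ apart. For small $\varepsilon$, one of them is therefore incompatible with the prescribed interval. The conditional probability that the error is at most $\varepsilon$ is thus bounded by
$$3\sqrt N\exp\{-cb^{-d}\min(N^{-1/2},Nb^d)\}\le3\sqrt N\exp(-c\sqrt N/\log N),$$
which tends to $0$. ∎

## 6 Appendix

**Proposition 2** (Chernozhukov, Chetverikov and Kato). *Let $p\ge3$ and $k\ge4$.*

(a) ([4], Proposition 2.1.) *Let $X_1,\dots,X_k$ be independent centred vectors in $\mathbb R^p$, and let $B\ge1$ and $r>0$. Suppose that, for all $j$,*
$$k^{-1}\sum_l\mathbb EX_{lj}^2\ge\tfrac12,\qquad k^{-1}\sum_l\mathbb E|X_{lj}|^3\le B,\qquad k^{-1}\sum_l\mathbb EX_{lj}^4\le B^2,$$
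*and that $\mathbb E\max_j|X_{lj}|^r\le2B^r$ for all $l$. Then the Kolmogorov distance between $\max_jk^{-1/2}\sum_lX_{lj}$ and the maximum of a centred Gaussian vector with the same covariance is at most*
$$C_r\Big\{\Big(\frac{B^2\log^7(pk)}k\Big)^{1/6}+\Big(\frac{B^2\log^3(pk)}{k^{1-2/r}}\Big)^{1/3}\Big\}.$$

(b) ([3], Theorem 2.) *Let $G,G'$ be centred Gaussian vectors in $\mathbb R^p$, where $G$ has unit variances. Let $\Delta$ be the largest absolute difference between their covariances. The Kolmogorov distance between their maxima is at most $C\Delta^{1/3}\{1\vee\log(p/\Delta)\}^{2/3}$.*

(c) ([3], Theorem 3.) *For such a $G$ and all $x$, $\mathbb P(|\max_jG_j-x|\le\varepsilon)\le4\varepsilon(\sqrt{2\log p}+1)$.*

The next lemma is the duality of optimal recovery (see Donoho [6]). We prove it for the classes of functions that we need.

**Lemma 6.** *We have $\mathsf A_s=\inf_K\{\mathsf B(K)+\|K\|_2\}$, where $K$ ranges over the kernels satisfying Condition $K(d,s)$. The supremum defining $\mathsf A_s$ may be restricted to $C_c^\infty$.*

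*Proof.* Call the infimum $\mathsf A'$. For $[\psi]_s\le1$ we have $\psi(o)\le\mathsf B(K)+\int K\psi$, so $\mathsf A_s\le\mathsf A'$.

Conversely, $\mathsf B(K)+\|K\|_2$ is the maximum of $\int K(g-f)$ over the $g$ with $\|g\|_2\le1$ and the $f$ with $[f]_s\le1$ whose Taylor polynomial of degree $m$ at $o$ vanishes. These pairs form a compact convex set, for weak convergence of $g$ and locally uniform convergence of $f$. The minimax theorem [7] gives one pair with $\int K(g-f)\ge\mathsf A'$ for every $K$.

The kernels form an affine space. So $g-f$ annihilates all test functions whose moments up to order $m$ vanish. It therefore equals almost everywhere a polynomial $\pi$ of degree at most $m$, and $\pi(o)\ge\mathsf A'$. The function $\psi=f+\pi$ shows that $\mathsf A_s\ge\mathsf A'$.

Finally, let $[\psi]_s\le1$ and $\|\psi\|_2\le1$. On each unit ball, the Taylor polynomial of $\psi$ at the centre has bounded $L^2$ norm. So the derivatives of $\psi$ up to order $m$ are bounded. For a smooth cutoff $0\le\chi\le1$ with $\chi(o)=1$, Leibniz's rule then gives $[\psi\chi(\cdot/r)]_s\le1+o(1)$ as $r\to\infty$. Mollification increases neither $[\cdot]_s$ nor $\|\cdot\|_2$, and renormalizing completes the proof. ∎

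**Lemma 7.** *Let $[g]_s<L$ and $t_0\in\mathbb R^d$. One can modify $g$ on an arbitrarily small neighbourhood of $t_0$, by an arbitrarily small amount, so that it becomes a polynomial of degree at most $m$ near $t_0$ and its seminorm remains less than $L$.*

*Proof.* Take $t_0=o$, and write $g=\pi+\rho$, where $\pi$ is the Taylor polynomial of degree $m$. Then $|\partial^\alpha\rho(x)|\le C|x|^{s-|\alpha|}$ for $|\alpha|\le m$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi(x)=\chi_0(\epsilon\log|x|)$, so that $|\partial^\alpha\chi(x)|\le C\epsilon|x|^{-|\alpha|}$ for $\alpha\ne0$. We show that $\pi+\chi\rho$ works for small $\epsilon$. Only the seminorm needs checking.

For $|\alpha|=m$, write $\partial^\alpha(\chi\rho)=\chi\,\partial^\alpha\rho+E$. Then $|E(x)|\le C\epsilon|x|^{s-m}$ and $|\nabla E(x)|\le C\epsilon|x|^{s-m-1}$. Let $0<|y|\le|x|$. Using the second bound if $|x-y|\le|x|/2$ and the first otherwise, we get $|E(x)-E(y)|\le C\epsilon|x-y|^{s-m}$. Moreover,
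$$|(\chi\,\partial^\alpha\rho)(x)-(\chi\,\partial^\alpha\rho)(y)|\le[g]_s|x-y|^{s-m}+C\epsilon|y|^{s-m}\log\Big(1+\frac{|x-y|}{|y|}\Big).$$
Since $\log(1+v)\le Cv^{s-m}$, we conclude that $[\pi+\chi\rho]_s\le[g]_s+C\epsilon$. ∎
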